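# NEWTON'S METHOD WITH ONE FACTORIZATION AND OPTIMAL ONLINE MULTIPLICATION ON A WORD RAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Newton-like method that keeps one low-precision matrix fixed and corrects the right-hand-side vector digit by digit. Costs are counted on a word RAM, with precomputed tables whose cost is negligible when the word length is logarithmic. The correction is an online convolution, and we prove that $N$ word-sized terms of such a convolution can be computed in $O(N\log N)$ operations. This gives online integer multiplication that matches the lower bound of Clifford and Jalsenius. The best earlier bound known to us is $N\log N\exp(O(\sqrt{\log\log N}))$. Suppose that the size and conditioning of a nonlinear system are bounded by word-sized numbers, and that its root and Jacobian are known to a few words. Then the method converges r-quadratically. The linear algebra of an iteration costs, up to a constant independent of the dimension, one FFT-based Jacobian–vector product and one low-precision solve per digit.

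## 1. INTRODUCTION

Let $x^*$ be a nonsingular solution of

$$F(x)=0,\qquad F:R^n\to R^n. \tag{1.1}$$

Two classical iterations mark the extremes of speed and cost.

*Algorithm N* (Newton method). Given $x^0$, for $k=0,1,\dots$

- Step 1. Solve $F'(x^k)s_N^k=-F(x^k)$.
- Step 2. Put $x^{k+1}=x^k+s_N^k$.

*Algorithm FN* (fixed Newton method). Given $x^0$ and $A\approx F'(x^0)$, for $k=0,1,\dots$

- Step 1. Solve $As_F^k=-F(x^k)$.
- Step 2. Put $x^{k+1}=x^k+s_F^k$.

The first converges quadratically. The second needs only one factorization, but converges linearly. Krejić and Lužanin [18] proposed to keep $A$ and to bring the current Jacobian into the right-hand side through

$$H(x)=F'(x)-A.$$

An iteration of their MRV method takes a few products with $H(x^k)$ and one or two solves with $A$, and they prove linear convergence. We ask whether such a budget can pay for the Newton correction itself.

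An order of convergence describes how the number of correct digits grows, so we measure cost as a function of that number. Our machine is the word RAM. Arithmetic, shifts, bitwise operations and memory access on integers of $O(w)$ bits take constant time. A *digit* is a digit in base $\beta=2^w$. A number is *short* if it is an integer multiple of $\beta^{-c}$ of modulus at most $\beta^c$, for a constant $c$.

The fast Fourier transform (FFT) multiplies two $N$-digit numbers in $O(N\log N)$ operations. If $H$ has $z$ nonzero entries, one product with $H$ therefore costs $O(zN\log N)$.

**Convention.** Fix $\varepsilon\in(0,1]$. Our algorithms use tables that are independent of the input and are built once in $O(2^{\varepsilon w})$ operations. This cost is omitted unless stated otherwise. If $w$ is logarithmic in the problem size, it is absorbed by taking $\varepsilon$ small. Constants in $O(\cdot)$ depend only on $\varepsilon$ and on the constants denoted by $c$.

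Let $S$ be the cost of one solve with $A$ in short numbers. Under the local assumptions of Section 2, we obtain $N$ digits of $x^*$ in $O(\log N)$ iterations, with

$$O(zN\log N+SN) \tag{1.2}$$

operations of linear algebra in total. For a single equation, Brent [3] showed that a zero costs a constant number of full-precision evaluations. Theorem 4.2 gives an analogue for systems defined by arithmetic programs. Apart from the low-precision linear algebra, its constant does not depend on $n$.

The main difficulty is that each digit of the right-hand side depends on all earlier digits of the correction. This is an *online*, or *relaxed*, convolution: an output must be delivered before the next input is known. Fischer and Stockmeyer [9] reduced online multiplication to ordinary multiplication with a logarithmic loss, which gives $O(N\log^2N)$. Related recursions occur in cascade iterative refinement [16] and for Volterra equations [10]. Van der Hoeven [13, 15] obtained

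$$N\log N\,\exp\big(O(\sqrt{\log\log N})\big),$$

the best bound that we know of. Clifford and Jalsenius [4] proved the lower bound $\Omega(N\log N)$. Our central result, Theorem 3.5, closes this gap on the word RAM. In particular, with words of $\Theta(\log B)$ bits, two $B$-bit integers can be multiplied online, bit by bit, in time $O(B)$.

Producing a solution digit by digit with a fixed matrix is not new. It underlies Dixon's lifting [7] and the relaxed lifting of Berthomieu and Lebreton [2] for $p$-adic systems, and Section 2 is a real-number form of that idea. A Broyden alternative is studied in [5]. Logarithmic factors can also be saved by reusing Fourier transforms [14], in particular when the matrix is dense or the dimension is fixed. The bound (1.2) needs neither restriction.

Section 2 defines the method and proves its convergence. Section 3, which can be read independently, contains the online convolution. Section 4 derives the costs of solving (1.1), and Section 5 discusses the limits of the results.

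## 2. CONVERGENCE RESULT FOR THE NEW METHOD

All vector norms are maximum norms, and matrix norms are the induced ones. Let $N\ge4$ be the required number of digits. The *basic assumptions* are that the following hold for some $\Gamma\ge1$ with

$$25Nn\Gamma^2\le\beta. \tag{2.1}$$

**(A1)** $F(x^*)=0$ and $\|x^*\|\le\Gamma$. On the ball $\mathcal B=\{x:\|x-x^*\|\le\beta^{-3}\}$ the Jacobian $F'$ exists and has Lipschitz constant $\Gamma$.

**(A2)** We are given $x^0\in\mathcal B$ and a matrix $A$, both with short entries, such that

$$\|A\|\le\Gamma,\qquad \|A^{-1}\|\le\Gamma,\qquad \|H(x^*)\|\le\tfrac14\beta^{-2}.$$

On $\mathcal B$, the matrix $H(x)$ vanishes outside a known set of $z$ positions.

Thus the word length is at least logarithmic in the size and conditioning of the problem, and the problem has already been solved to a few words.

A *short solve* takes a short vector $r$ with $\|r\|\le3$ and returns a vector $p$ and its exact defect $d$, with

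$$p\in\beta^{-2}Z^n,\qquad d=r-Ap,\qquad \|d\|\le\beta^{-1}. \tag{2.2}$$

We denote its cost by $S\ge n$. One Householder factorization of $A$ with $O(w)$-bit numbers takes $O(n^3)$ operations and gives $S=O(n^2)$, by backward stability [12, Chapter 19]. Any faster solver satisfying (2.2) may be used instead.

*Algorithm OMRV* (online modification of the right-hand-side vector). Put $N_k=2^{k+1}+1$. For $k=0,1,\dots$, while $N_k<N$:

- Step 1. Put $T=2N_k$. Compute $f$ and $\tilde H$, the latter supported on the $z$ given positions, with
$$\|f-F(x^k)\|\le\beta^{-T},\qquad \|\tilde H-H(x^k)\|\le\beta^{-T}.$$
Split them into digits,
$$f=\sum_{t\ge0}f_t\beta^{-t},\qquad \tilde H=\sum_{t\ge1}H_t\beta^{-t}.$$
The entries of $\beta f_t$ and $\beta^2H_t$ are integers of modulus less than $\beta$, with the sign of the entry from which they come.

- Step 2. Put $d_{-1}=0$. For $t=0,\dots,T-1$, form
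$$r_t=-f_t+\beta d_{t-1}-\sum_{j<t}H_{t-j}p_j, \tag{2.3}$$
and obtain $p_t$ and $d_t=r_t-Ap_t$ by a short solve.

- Step 3. Put $s^k=\sum_{t<T}p_t\beta^{-t}$ and $x^{k+1}=x^k+s^k$.

We need one standard lemma and one estimate for Step 2.

**Lemma 2.1** ([6]). *If $\|A^{-1}\|\,\|M\|\le1/2$, then $A+M$ is nonsingular and $\|(A+M)^{-1}\|\le2\|A^{-1}\|$.*

**Lemma 2.2.** *Let the basic assumptions hold, $x^k\in\mathcal B$ and $N_k<N$. Then iteration $k$ is well defined, the vectors $r_t,p_t,d_t$ are short, $\|p_t\|\le4\Gamma$, and*

$$\|f+(A+\tilde H)s^k\|\le3\beta^{-T}.$$

*Proof.* On $\mathcal B$ we have $\|H(x)\|\le\beta^{-2}/2$ and $\|F(x)\|\le(\Gamma+1)\beta^{-3}$. Since $T\ge6$, it follows that $\|f\|<1$ and $\|\tilde H\|<\beta^{-2}$. Hence the expansions in Step 1 exist. They satisfy $\|f_t\|\le1$, $\|H_t\|\le n/\beta$ and

$$\Big\|\sum_{t\ge i}f_t\beta^{-t}\Big\|\le\beta^{-i},\qquad \Big\|\sum_{t\ge i}H_t\beta^{-t}\Big\|\le n\beta^{-i-1}\qquad(i\ge1). \tag{2.4}$$

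As $T<2N$, (2.1) gives $4Tn\Gamma\le\beta$. If $\|p_j\|\le4\Gamma$ for $j<t$, each of the three terms in (2.3) has norm at most $1$. Then $\|r_t\|\le3$ and $\|p_t\|\le\Gamma(3+\beta^{-1})\le4\Gamma$, which completes an induction. If the entries of $A$ lie in $\beta^{-c}Z$ with $c\ge2$, those of $r_t$ and $d_t$ lie in $\beta^{-c-2}Z$. So all these vectors are short.

Multiply (2.3) by $\beta^{-t}$, substitute $r_t=Ap_t+d_t$, and sum over $t<T$. The defects telescope, leaving

$$f+(A+\tilde H)s^k=\sum_{t\ge T}f_t\beta^{-t}-\beta^{1-T}d_{T-1}+\sum_{j<T}\beta^{-j}\Big(\sum_{t\ge T-j}H_t\beta^{-t}\Big)p_j.$$

By (2.2) and (2.4), the norm is at most $(2+4Tn\Gamma/\beta)\beta^{-T}\le3\beta^{-T}$. $\square$

**Theorem 2.3.** *Under the basic assumptions, Algorithm OMRV is well defined and its iterates satisfy*

$$\|s^k-s_N^k\|\le\beta^{1-2N_k},\qquad \|x^k-x^*\|\le\beta^{-N_k},$$

*where $s_N^k$ is the exact Newton correction at $x^k$. It reaches accuracy $\beta^{-N}$ in at most $\log_2N$ iterations.*

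*Proof.* The second inequality holds for $k=0$. Assume it for $k$, so that $x^k\in\mathcal B$. Lemma 2.1 gives $\|F'(x^k)^{-1}\|\le2\Gamma$, and Lemma 2.2 gives $\|s^k\|\le8\Gamma$. The right side of

$$F'(x^k)(s^k-s_N^k)=\big(f+(A+\tilde H)s^k\big)+\big(F(x^k)-f\big)+\big(H(x^k)-\tilde H\big)s^k$$

has norm at most $12\Gamma\beta^{-T}$. Therefore $\|s^k-s_N^k\|\le24\Gamma^2\beta^{-T}\le\beta^{1-T}$.

The Lipschitz condition gives $\|x^k+s_N^k-x^*\|\le\Gamma^2\|x^k-x^*\|^2$. Consequently

$$\|x^{k+1}-x^*\|\le25\Gamma^2\beta^{-2N_k}\le\beta^{1-2N_k}=\beta^{-N_{k+1}}.\qquad\square$$

## 3. THE COMPUTATION OF THE RIGHT-HAND SIDE

After scaling, each of the $z$ positions in (2.3) poses the following problem.

*Online convolution of length $N$.* Integers $h_1,\dots,h_{N-1}$ are given, and integers $\xi_0,\dots,\xi_{N-1}$ arrive one at a time. All have modulus at most $2^{cw}$, where $c$ is a fixed positive integer. Before $\xi_t$ is read, we must output the exact value of

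$$y_t=\sum_{s<t}h_{t-s}\xi_s.$$

We set $h_0=0$ and suppose $N\le2^w$. We may assume that $w$ exceeds any fixed constant, since otherwise $N$ is bounded. Let $K$ be the largest power of two not exceeding $\sqrt w$.

For an interval $I$ of indices, write

$$\xi_I=(\xi_t)_{t\in I},\qquad y_I^-=\Big(\sum_{s<\min I}h_{t-s}\xi_s\Big)_{t\in I}.$$

Thus $y_I^-$ is the effect of the past on $I$, and $y^-_{\{t\}}=y_t$. If $I$ is divided into consecutive intervals $I_0,\dots,I_{q-1}$ of length $m$, then

$$y_{I_a}^-=y_I^-\big|_{I_a}+\sum_{b<a}M_{a-b}\,\xi_{I_b},\qquad M_a=(h_{am+t-s})_{0\le t,s<m}. \tag{3.1}$$

Van der Hoeven [13] treats (3.1) by transforming the blocks and running an online convolution of length $q$ at each frequency. We keep this outline and change two things.

First, the transform of a block is computed from the transforms of its parts, without returning to the coefficients. This uses local interpolation going up and its adjoint going down, a device borrowed from the multilevel fast multipole algorithm [21]. It lets us afford $q\le K$ at every level.

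Second, convolutions of length at most $K$ are performed on packed residues, by table lookup in the manner of [1].

**Lemma 3.1** ([20], [17, §4.3.3]). *Let $m\le2^{O(w)}$ be a power of two. A discrete Fourier transform of $m$ short complex numbers can be computed with error at most $2^{-c'w}$, for any fixed $c'$, in $O(m\log2m)$ operations. Two polynomials of degree less than $m$ with short coefficients can be multiplied exactly within the same bound.*

The primitive roots of unity of orders $2^j$, $j=O(w)$, are kept in the tables.

**Lemma 3.2.** *An online convolution whose length $q\le K$ is a power of two takes $O(q\log2q)$ operations.*

*Proof.* Choose $r=\lceil(2c+1)w/\log_2w\rceil$ primes between $w$ and $w^2$. Their product exceeds $2^{(2c+1)w}>2|y_t|$, so $y_t$ is determined by its residues. Each residue fits in $\lambda=\lceil2\log_2w\rceil$ bits, and $r\lambda=O(w)$.

The *code* of a vector in $Z^m$ is the bit string that lists its $m$ residues modulo the first prime, then its $m$ residues modulo the second prime, and so on. It occupies $O(m)$ words. For $2m\le K$, we claim that each of the following takes $O(m)$ operations on codes:

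1. joining two vectors of length $m$ into one of length $2m$;
2. splitting a vector of length $2m$ into halves;
3. computing $\big(b_t+\sum_{s<m}h_{m+t-s}a_s\big)_{t<m}$ from $a,b\in Z^m$ and $(h_0,\dots,h_{2m-1})$.

Each operation acts separately on each prime. Its operands for one prime occupy at most $4m\lambda=O(\sqrt w\log w)$ bits. Divide the primes into consecutive groups of $\lfloor\varepsilon w/(8m\lambda)\rfloor\ge1$ primes, the last group possibly smaller. There are $O(m)$ groups.

The operands for one group form at most three contiguous bit fields, of total length at most $\varepsilon w/2$. They can be extracted, looked up in a table, and the result written out in constant time. We keep one table for each operation, each $m$ and each group. These tables are built in $w^{O(1)}2^{\varepsilon w/2}=O(2^{\varepsilon w})$ operations. The claim follows.

A single integer is encoded in constant time. Cut it into $O(1)$ pieces of at most $\varepsilon w/2$ bits, look up the codes of the signed and shifted pieces, and add them by operation 3. Decoding also takes constant time. By the Chinese remainder theorem, each of the $O(1)$ groups contributes a tabulated short summand, and the sum is reduced modulo the product of the primes.

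Prepare the codes of $(h_0,\dots,h_{2m-1})$ for $m=1,2,4,\dots,q/2$ by repeated joining, in $O(q\log2q)$ operations. Now define a procedure that receives the code of $y_I^-$, processes $I$, and returns the code of $\xi_I$.

If $I=\{t\}$, it decodes and outputs $y_t$, then reads and encodes $\xi_t$. Otherwise it splits $y_I^-$ and calls itself on the left half of $I$. It then applies (3.1) by operation 3, calls itself on the right half, and joins the two returned codes.

Start on the whole interval with the zero code. A call costs $O(|I|)$ apart from its recursive calls, which proves the bound. $\square$

Write $e(\theta)=\exp(2\pi i\theta)$ and put

$$P=(4c+41)w,\qquad \delta=2^{-P}.$$

We use the Gaussian-weighted cardinal series [19]. Related Gaussian resampling appears in nonuniform FFTs [8] and in offline integer multiplication [11]. Let

$$\psi(t)=\frac{\sin\pi t}{\pi t}\exp\Big(-\frac{\pi t^2}{4P}\Big),$$

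and let $\varphi$ equal $\psi$ on $[-P,P]$ and zero elsewhere.

**Lemma 3.3.** *For all real $\tau$ and all $|\sigma|\le1/4$,*

$$\Big|e(-\sigma\tau)-\sum_{u\in Z}\varphi(\tau-u)e(-\sigma u)\Big|\le3\delta.$$

*Proof.* The Fourier transform $\hat\psi$ is the convolution of the indicator of $[-1/2,1/2]$ with the probability density $2\sqrt P\exp(-4\pi P\theta^2)$. Hence $\hat\psi\ge0$, $\sum_{j\in Z}\hat\psi(j-\sigma)=1$, and

$$1-\hat\psi(-\sigma)\le\operatorname{erfc}\big(\sqrt{\pi P}/2\big)\le\exp(-\pi P/4)\le\delta.$$

Poisson summation gives

$$\sum_u\psi(\tau-u)e(-\sigma u)=e(-\sigma\tau)\sum_j\hat\psi(j-\sigma)e(j\tau),$$

which is within $2\delta$ of $e(-\sigma\tau)$. Replacing $\psi$ by $\varphi$ changes the sum by at most

$$\frac{2}{\pi P}\exp(-\pi P/4)\sum_{j\ge0}\exp(-\pi j/2)\le\delta.\qquad\square$$

Let $\Phi_m$ be the $4m\times m$ matrix with entries $e(-us/(4m))$, where $0\le u<4m$ and $0\le s<m$. Let $q,m$ be powers of two with $2\le q\le K$ and $qm\le2^w$. For $X=(X_0,\dots,X_{q-1})$, with each $X_a\in C^{4m}$ extended periodically, define

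$$(UX)_v=\sum_{a<q}e\Big(-\frac{av}{4q}\Big)\sum_{u\in Z}\varphi\Big(\frac vq-u\Big)X_a(u),\qquad 0\le v<4qm.$$

**Lemma 3.4.** *The matrix $U$ has the following properties.*

(a) *Every entry of $\Delta=\Phi_{qm}-U\operatorname{diag}(\Phi_m,\dots,\Phi_m)$ has modulus at most $3\delta$.*

(b) *$\|U\|$ and $\|U^*\|$ are at most $\Lambda=3KP$.*

(c) *$U$ and $U^*$ can be applied to short vectors in $O(qm\log w)$ operations, with error at most $\delta$ and with results in $\delta Z[i]$.*

*Proof.* (a) The entry of $\Phi_{qm}$ in row $v$ and column $am+s$ is $e(-av/(4q))\,e(-\sigma\tau)$, where $\tau=v/q$ and $\sigma=s/(4m)$. Apply Lemma 3.3.

(b) Since $|\varphi|\le1$, each absolute row sum is at most $q(2P+1)$. The absolute sum of column $(a,u)$ is at most $\sum_{v\in Z}|\varphi(v/q-u)|\le2qP+1$.

(c) First compute

$$Y(u,\rho)=\sum_{a<q}e\big(-a\rho/(4q)\big)X_a(u),\qquad 0\le u<4m,\quad 0\le\rho<4q.$$

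These $4m$ transforms of length $4q$ cost $O(qm\log q)$. For $0\le j<m$ we have

$$(UX)_{\rho+4qj}=\sum_{l\in Z}\varphi(\rho/q+l)\,Y(4j-l,\rho).$$

For each $\rho$, this is every fourth entry of a cyclic convolution of length $4m$, whose filter has at most $2P+1$ consecutive terms.

If $4m\ge P$, cut the data into segments of length $\Theta(P)$ and apply Lemma 3.1 to each. The cost is $O(m\log P)$. If $4m<P$, use the filter wrapped modulo $4m$, and the same bound follows from Lemma 3.1 directly. All the filters together consist of $w^{O(1)}$ numbers, which are tabulated. Summing over $\rho$ gives $O(qm\log w)$.

For $U^*$, take the adjoints of these stages in reverse order: insert zeros, convolve with the reversed filters, and apply the conjugate transforms. Each stage has norm $w^{O(1)}$ and the input is short. So $O(w)$ bits in the filters and intermediate results give error at most $\delta/4$. Rounding to $\delta Z[i]$ adds at most $\delta/\sqrt2$. $\square$

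The matrices in (3.1) become diagonal in these coordinates:

$$M_a=\Phi_m^*\operatorname{diag}(g_a)\Phi_m,\qquad g_a(u)=\frac1{4m}\sum_{|l|<m}h_{am+l}\,e\Big(-\frac{ul}{4m}\Big). \tag{3.2}$$

Indeed, in entry $(t,s)$ the summation over $u$ selects $l=t-s$.

Let $N>K$ be a power of two. Divide $[0,N)$ recursively into equal intervals, down to single indices. Use $K$ parts at every level except the top, where the number of parts is a power of two between $2$ and $K$. There are

$$\ell=\lceil\log N/\log K\rceil$$

levels of subdivision. For each level, compute in advance vectors $\tilde g_a$, $1\le a<q$, with entries in $\delta Z[i]$ and $\|\tilde g_a-g_a\|\le\delta$.

The following procedure receives $C_I\in C^{4|I|}$ with $\Phi_{|I|}^*C_I\approx y_I^-$, and returns $X_I\approx\Phi_{|I|}\xi_I$. It is started with $I=[0,N)$ and $C_I=0$. The symbol $\circ$ denotes the entrywise product.

*Algorithm OC* (online convolution). Let $I$ and $C_I$ be given.

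- Step 1. If $I=\{t\}$, output the integer nearest to $\Phi_1^*C_I$, read $\xi_t$, and return $\Phi_1\xi_t$.
- Step 2. Otherwise let $I_0,\dots,I_{q-1}$ be the parts of $I$, each of length $m$. Compute $U^*C_I$ by Lemma 3.4(c).
- Step 3. For $a=0,\dots,q-1$, form
$$C_{I_a}=(U^*C_I)_a+\sum_{b<a}\tilde g_{a-b}\circ X_{I_b}, \tag{3.3}$$
round it to $\delta Z[i]$, and call the procedure on $I_a$ to obtain $X_{I_a}$.
- Step 4. Return $X_I=U(X_{I_0},\dots,X_{I_{q-1}})$, computed by Lemma 3.4(c).

In each of the $4m$ coordinates, the sums in (3.3) form an online convolution of length $q$. We scale by $\delta^{-1}$, separate real and imaginary parts, and compute these sums exactly by Lemma 3.2, with a larger constant in place of $c$. Each instance is suspended until its next input is available.

**Theorem 3.5.** *For $2\le N\le2^w$, an online convolution of length $N$ can be computed exactly and deterministically in $O(N\log N)$ word operations.*

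*Proof.* Pad $N$ to a power of two. For $N\le K$ use Lemma 3.2. Otherwise use Algorithm OC, which produces output $t$ before it reads $\xi_t$. We must show that the outputs are correct and that all stored numbers are short.

Put $D=2^{cw}$ and $\Omega=4ND\Lambda^\ell$. Since $w<4K^2$, we have $\Lambda\le K^4$ for large $w$. Also $K^\ell\le KN\le N^2$. Therefore

$$\Omega\le2^{(c+10)w},\qquad \Omega^4\delta\le2^{-w}<\tfrac12. \tag{3.4}$$

*The vectors $X_I$.* At single indices they are exact. Suppose that the errors for the parts of $I$ are at most $\alpha$. By Lemma 3.4, the error for $I$ is at most

$$\Lambda\alpha+3ND\delta+\delta\le\Lambda\alpha+4ND\delta.$$

Hence, for every $I$,

$$\|X_I-\Phi_{|I|}\xi_I\|\le\Omega\delta,\qquad \|X_I\|\le2ND. \tag{3.5}$$

*The vectors $C_I$.* By (3.2), $\|g_a\|\le D/2$, so $\|\tilde g_a\|\le D$. From (3.3) and (3.5),

$$\|C_{I_a}\|\le\Lambda\|C_I\|+2KND^2+2\delta\le\Lambda\|C_I\|+4N^2D^2.$$

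Thus $\|C_I\|\le4N^2D^2\Lambda^\ell\le\Omega^2$ for every $I$. In particular, all stored numbers are short.

*The outputs.* By (3.5),

$$\|\tilde g_{a-b}\circ X_{I_b}-g_{a-b}\circ\Phi_m\xi_{I_b}\|\le D\Omega\delta+ND\delta\le2D\Omega\delta.$$

The computed $C_{I_a}$ therefore differs from the exact value of

$$(U^*C_I)_a+\sum_{b<a}g_{a-b}\circ\Phi_m\xi_{I_b}$$

by at most $2\delta+2KD\Omega\delta\le\Omega^2\delta$. Apply $\Phi_m^*$, whose norm is $4m\le\Omega$. By (3.2) and the definition of $\Delta$,

$$\Big\|\Phi_m^*C_{I_a}-\big(\Phi_{qm}^*C_I-\Delta^*C_I\big)\big|_{I_a}-\sum_{b<a}M_{a-b}\xi_{I_b}\Big\|\le\Omega^3\delta.$$

Lemma 3.4(a) gives $\|\Delta^*C_I\|\le4N\cdot3\delta\cdot\Omega^2\le3\Omega^3\delta$. Comparing with (3.1), we obtain

$$\|\Phi_m^*C_{I_a}-y_{I_a}^-\|\le\|\Phi_{qm}^*C_I-y_I^-\|+4\Omega^3\delta.$$

This error is zero for the whole interval. At a single index it is at most $4\ell\Omega^3\delta\le\Omega^4\delta<1/2$. So Step 1 outputs exactly $y_t$.

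*The cost.* The vectors $\tilde g_a$ of one level take $O(qm\log2m)$ operations. The lengths $qm$ decrease geometrically from level to level, so the total is $O(N\log N)$.

By Lemmas 3.2 and 3.4, a call on $I$ costs $O(|I|\log w)$ apart from its recursive calls. Each level therefore costs $O(N\log w)$. Since $\ell\le2\log N/\log K$ and $\log w=O(\log K)$, all levels together cost $O(N\log N)$. $\square$

The tables of exponential size are used only in Lemma 3.2. If that lemma is replaced by the $O(q\log^2q)$ method of [9], the same proof gives $O(N\log N\log w)$ operations after a precomputation polynomial in $w$. For $w=\Theta(\log N)$ this is already smaller than the bound of [13, 15].

The theorem extends to two online factors. In *online multiplication*, both factors arrive starting from the least significant end. Digit $t$ of the product must be output before digit $t+1$ of the factors is read.

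**Corollary 3.6.** (a) *For $2\le N\le2^w$, the first $N$ digits of a product can be computed online in $O(N\log N)$ word operations.*

(b) *If $\log_2B\le w=O(\log B)$, the first $B$ bits of a product can be computed online, one bit at a time, in $O(B)$ word operations, including the construction of the tables.*

*Proof.* (a) Let the digits be $a_t$ and $b_t$. For $m=1,2,4,\dots$ and $m\le t<2m$,

$$\sum_{i+j=t}a_ib_j=\sum_{\substack{i+j=t\\ i,j<m}}a_ib_j+\sum_{j=m}^ta_{t-j}b_j+\sum_{i=m}^tb_{t-i}a_i.$$

The first sum is computed for all these $t$ by one ordinary product. The other two, apart from the terms $a_0b_t$ and $b_0a_t$, are online convolutions of length $m$ whose kernels are already known. This stage costs $O(m\log2m)$, and the stages add up to $O(N\log N)$. The carry is a short integer and is updated in constant time per digit.

(b) Take $N=\lceil B/w\rceil$, so that $N\log N=O(B)$, and choose $\varepsilon$ with $2^{\varepsilon w}\le B$. For $t\ge1$, digit $t$ of the product is $\gamma_t+a_0b_t+b_0a_t$ modulo $\beta$, where (a) supplies $\gamma_t$ before $a_t$ and $b_t$ are read. Its lowest $j$ bits depend only on the lowest $j$ bits of $a_t$ and $b_t$. Each output bit thus costs a constant number of further operations. The same holds for $t=0$. $\square$

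Clifford and Jalsenius [4] prove that online multiplication of $N$ digits of $b$ bits requires $\Omega((b/w)N\log N)$ accesses to memory cells of $w$ bits. Their bound is for the cell-probe model, in which computation is free, and it allows randomization. Taking $b=w=\Theta(\log N)$ shows that (a) is optimal. Part (b) is optimal because $B$ bits are output separately.

## 4. COMPLEXITY RESULTS

Let $W(T)$ bound the cost of Step 1 of Algorithm OMRV at a point with $T+O(1)$ digits. As usual, we assume that $W(T)/T$ is nondecreasing.

**Theorem 4.1.** *Under the basic assumptions, an iteration of Algorithm OMRV at precision $T$ costs $W(T)+O(zT\log T+ST)$ word operations. A point within $\beta^{-N}$ of $x^*$ is obtained in*

$$3W(2N)+O(zN\log N+SN)$$

*operations. All linear systems solved have the matrix $A$.*

*Proof.* For each of the $z$ positions $(i,j)$, apply Theorem 3.5 with kernel $\beta^2(H_t)_{ij}$ and input $\beta^2(p_t)_j$. By Lemma 2.2, these are integers of modulus at most $\beta^3$. This yields the sums in (2.3) exactly, and in the required order, in $O(zT\log T)$ operations. The short solves cost $ST$, and the remaining work costs $O(nT)$.

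The precisions $6,10,18,\dots$ are less than $2N$ and grow by a factor of at least $5/3$. Their sum is at most $5N$. Summing over the iterations and applying Theorem 2.3 finishes the proof. $\square$

Table 1 shows the cost of the linear algebra of Algorithm OMRV with each of the online products discussed above.

TABLE 1.

| Online product | Operations for $N$ digits |
|---|---|
| Direct summation | $O(zN^2+SN)$ |
| Fischer–Stockmeyer [9] | $O(zN\log^2N+SN)$ |
| van der Hoeven [13, 15] | $zN\log N\exp(O(\sqrt{\log\log N}))+O(SN)$ |
| Theorem 3.5 | $O(zN\log N+SN)$ |

A function may be cheap to evaluate and still have a dense Jacobian. Suppose that $F$ is given by a program of $L$ steps. Each step defines $v_j$ as a real constant, or as the sum, difference, product or quotient of two inputs or earlier results. The components of $F$ are among the $v_j$. Let $L_\times$ count the products and quotients, and assume that the first $O(N)$ digits of the constants are stored. One run of the program with $N$ digits and FFT arithmetic costs

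$$O(L_\times N\log N+LN). \tag{4.1}$$

Write the steps as equations $G(v,x)=0$, where a quotient $v_j=a/b$ is written $bv_j-a=0$. The matrix $G_v$ is lower triangular, and its inverse measures how the program amplifies rounding errors. Let $v^*$ be the vector of intermediate values at $x^*$.

**Theorem 4.2.** *Let $F(x^*)=0$ and $N\ge4$. Suppose that*

$$L,\quad N,\quad \|x^*\|,\quad \|v^*\|,\quad \|G_v(v^*,x^*)^{-1}\|,\quad \|F'(x^*)^{-1}\|$$

*are at most $2^{cw}$. There is a constant $c'$, depending only on $c$, such that from a short $x^0$ with $\|x^0-x^*\|\le2^{-c'w}$ one can compute $x^*$ to within $\beta^{-N}$ in*

$$O(L_\times N\log N+LN)+O(n^2N)+O(nL+n^3)$$

*word operations.*

The three terms are the evaluation cost (4.1), the short solves, and the formation and factorization of one short $n\times n$ matrix.

*Proof.* Call a quantity *moderate* if it is at most $2^{O(w)}$, with a constant that depends only on $c$. Let $\Pi$ select the outputs from $v$, and consider the system

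$$\mathcal F(v,x)=\big(G(v,x),\ \Pi v\big)=0,\qquad \mathcal F'=\begin{pmatrix}G_v&G_x\\ \Pi&0\end{pmatrix}.$$

Each equation has at most one quadratic term. So $\mathcal F'$ has Lipschitz constant at most $2$, it has $O(L)$ nonzero entries, and at most $2L_\times$ of them vary. At the root, the Schur complement $-\Pi G_v^{-1}G_x$ equals $F'(x^*)$. By block inversion, $\mathcal F'$ and its inverse have moderate norms there.

Choose a moderate $\Gamma\ge2$ that bounds $\|(v^*,x^*)\|$ and twice these norms. Enlarge the digit length by a constant factor, so that (2.1) holds in dimension $n+L$. This changes the costs only by a constant factor, with $\varepsilon$ reduced accordingly.

To obtain a starting point, run the program at $x^0$ with rounding errors at most $\eta=2^{-c'w}$, and call the result $v^0$. We claim that all its errors are at most $\sqrt\eta$ if $c'$ is large. Assume this for the steps before $j$. The reciprocals of the divisors are diagonal entries of $G_v^{-1}$, so they are moderate. Hence the error of $v_j^0$ is at most a moderate multiple of $\sqrt\eta$.

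Expand the first $j$ equations about the root. Their residuals, the terms in $x^0-x^*$ and the quadratic terms are all bounded by moderate multiples of $\eta$. The leading $j\times j$ block of $G_v$ has an inverse of norm at most $\|G_v^{-1}\|$. So the first $j$ errors are at most a moderate multiple of $\eta$, uniformly in $j$. For large $c'$ this is at most $\sqrt\eta$, which proves the claim.

For large $c'$, the point $(v^0,x^0)$ and the matrix $A=\mathcal F'(v^0,x^0)$ thus satisfy the basic assumptions, by Lemma 2.1. Here $z\le2L_\times$ and $W(T)=O(L_\times T\log T+LT)$.

It remains to supply the short solve. With the blocks evaluated at $(v^0,x^0)$, put $\Sigma=-\Pi G_v^{-1}G_x$. The solution of $A(p,p')=(r,r')$ is

$$p'=\Sigma^{-1}(r'-\Pi G_v^{-1}r),\qquad p=G_v^{-1}(r-G_xp').$$

A forward substitution with $G_v$ costs $O(L)$. We form $\Sigma$ by $n$ substitutions and factorize it once, in $O(nL+n^3)$ operations. All matrices and inverses in these formulas have moderate norms. Substitution and Householder factorization are backward stable [12], so $O(w)$ bits suffice for (2.2). Thus $S=O(L+n^2)$, and Theorem 4.1 gives the result. $\square$

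Evaluation is itself a special case of solving, since the system $x-a=0$, $y-F(x)=0$ has the root $(a,F(a))$. When (4.1) is the dominant term, a general improvement of Theorem 4.2 would therefore also improve on FFT-based evaluation.

## 5. CONCLUSIONS

Near a root whose conditioning fits the word length, one fixed matrix and a corrected right-hand side reproduce the Newton correction to the working precision. The correction costs a constant multiple of one FFT-based product with $F'(x)-A$, together with one short solve per digit. This rests on an online multiplication algorithm that is optimal on the word RAM.

The bounds count word operations. They do not say that a Newton system can be solved with $O(n^2)$ unit-cost operations on real numbers. The online bounds are for total time, and individual digits may take longer than the average. The constants have not been optimized, and we report no numerical experiments.

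Lemma 3.2 depends on random access to tables. Our argument leaves open whether the bound $O(N\log N)$ holds for online multiplication of $N$ bits on a multitape Turing machine, or for online convolution with exact field operations alone.
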